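\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Sampling Cost of Optimal Equilibria in Repeated Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a repeated game in which $N$ players privately observe components of an i.i.d. event vector, and a manager who sees the whole vector suggests actions. Utilities lie in $[0,1]$. The manager must come within $\epsilon$ of the best value of a concave, 1-Lipschitz fairness function over coarse correlated equilibria (or over correlated equilibria), and no player may gain more than $\epsilon$ by deviating. Existing methods for general games have a cost that grows with the number of private events. It is shown that this dependence can be removed, for arbitrarily correlated events, if the manager can query a simulator that resamples the event vector given one player's observation. With at most $m$ actions per player, $N^{O(m/\epsilon)}$ queries per slot give convergence time $O(\epsilon^{-2}\log(N/\epsilon))$, even against deviators who know the algorithm and the entire past. Conversely, for binary actions, $N\geq 193$ and small $\epsilon$, every manager needs, in the worst case, either $N^{\Omega(1/\epsilon)}$ queries per slot or a convergence time linear in the number of private events. For such $N$ and fixed $m$, removing the dependence therefore costs $N^{\Theta(1/\epsilon)}$ queries. For coarse correlated equilibria, the exponential dependence on $1/\epsilon$ already appears with two privately informed players and a large constant number of actions. With one informed player, polynomially many queries suffice.
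\end{abstract}

\section{Introduction}

Suppose a \emph{game manager} coordinates $N$ \emph{players} over slots $t\in\{0,1,2,\ldots\}$. On each slot, nature draws an \emph{event vector} $\omega(t)=(\omega_0(t),\ldots,\omega_N(t))$ from an unknown distribution $\pi$, independently of the past. Player $i$ sees $\omega_i(t)$, which lies in a finite set $\Omega_i$. The manager sees the whole vector and suggests an action to each player. Its aim is to maximize a concave \emph{fairness function} $\phi$ of the time average utilities, under the constraint that no player prefers to give up the suggestions and act alone. This is the \emph{coarse correlated equilibrium} (CCE) problem of Neely \cite{neely}.

A player who acts alone may use any function of her observation. Written directly, this gives a number of constraints that is exponential in $|\Omega_i|$. The algorithm of \cite{neely} needs only a linear number. However, $\Omega_i$ itself is often enormous. A wireless user who observes the on/off states of 100 channels has $2^{100}$ possible observations and may never see the same one twice. This paper asks whether the dependence on the event sets can be removed altogether, and at what price.

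It turns out that watching the events is not enough. The manager is therefore given a \emph{simulator}. A query names a player $i$ and an observation $v$, and the answer is a random event vector conditioned on $\omega_i=v$. That is, the manager can sample from a player's belief. This does not immediately solve the problem. What should be suggested at one event depends on what each player could gain by deviating. That depends on the suggestions at all events she considers possible, which depend on the beliefs of the other players at those events, and so on.

\subsection{Contributions and related work}

Assume that utilities lie in $[0,1]$, that $\phi$ is 1-Lipschitz in the maximum norm, and that each player has at most $m$ actions. Call a manager \emph{$\epsilon$-optimal} if it loses at most $\epsilon$ in fairness and no deviation gains more than $\epsilon$ per slot.

\begin{itemize}
\item Theorem \ref{thm:upper} gives a manager that makes $N^{O(m/\epsilon)}$ queries per slot and is $\epsilon$-optimal after $O(\epsilon^{-2}\log(N/\epsilon))$ slots. Neither bound involves the event sets. No independence between players and no Slater condition is assumed. Deviators may know $\pi$, the algorithm, and the whole past.

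\item Theorem \ref{thm:lower} is a converse for $N\geq193$ and small $\epsilon$. There are binary action games in which every $\epsilon$-optimal manager either makes $N^{\Omega(1/\epsilon)}$ queries per slot or needs a number of slots linear in $\max_i|\Omega_i|$. For fixed $m$, the two exponents agree up to a constant factor.

\item Theorem \ref{thm:special} locates the onset of this cost. It is polynomial when one player has private observations. For CCE it is exponential in $1/\epsilon$ when two do, with a large constant number of actions.
\end{itemize}

The first two theorems also hold for correlated equilibrium (CE). All three count simulator queries. Section \ref{sec:discussion} describes the remaining computation.

CCE goes back to Moulin and Vial \cite{moulin}. The CE notion used here is the Bayes correlated equilibrium of Bergemann and Morris \cite{bm}, so the results also apply to information design. For fixed $N$ and $m$, the queue bounds of \cite{neely} give convergence time $O(\max_i|\Omega_i|/\epsilon^3)$ with no simulator, against deviators who repeat one pure strategy. Optimal mediated equilibria of extensive-form games can be computed in time polynomial in the game tree \cite{zs,zhang}, and this tree lists all events. Bounds free of the event sets are known in special cases. Dughmi and Xu \cite{dx} give a fully polynomial bicriteria scheme from samples for a single receiver with no private information. Fu and Lin \cite{fulin} learn strategic-form correlated equilibria of auctions with independent values. The converse here shows that no fully polynomial black-box scheme exists for general games.

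Evaluating a large computation at one point by recursive sampling is the idea behind sparse sampling \cite{kmn}. The closest algorithm is that of Cetin, Chen and Goldberg \cite{ccg}; see also the concurrent work of Zhang and Jaillet discussed there. It evaluates stochastic gradient iterates recursively for online packing, at cost $\mathrm{poly}(1/\epsilon)^{\mathrm{poly}(1/\epsilon)}$. The closest tight result concerns bipartite matching in graphs of degree $\Delta$. There the local cost is $\Delta^{\Theta(1/\epsilon)}$, by Behnezhad, Roghani and Rubinstein \cite{brr} and Cohen and Roghani \cite{cr}. The latter also use recursive sampling with constant expected branching. In the present problem the degrees are unbounded, the constraints have coefficients of both signs, and the base of the exponential is the number of players.

The algorithm below uses the primal-dual method of Chambolle and Pock \cite{cp} and exponential weights \cite{fs}. Its estimator is a form of nested variance reduction \cite{cjst,zxg}, arranged on a binary tree as in \cite{dnpr}. The new point is that this arrangement keeps the $1/K$ rate of $K$ exact rounds while the geometric mean of the batch sizes stays constant. The converse uses Maiorana--McFarland bent functions \cite{mcf}, which Girish and Servedio \cite{gs} used for another query lower bound. Its layered form resembles recursive Fourier sampling \cite{bv}.

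\section{Stochastic games with a simulator}

There are $N\geq2$ players. Player $i$ has an action set $\mathcal A_i$ with $|\mathcal A_i|\leq m$, and $\mathcal A=\mathcal A_1\times\cdots\times\mathcal A_N$. The vectors $\omega(t)$ are i.i.d. with distribution $\pi$ on a finite set $\Omega_0\times\cdots\times\Omega_N$. Only the manager sees $\omega_0(t)$. The utility of player $i$ is $\hat u_i(\alpha,\omega)\in[0,1]$. The function $\phi$ is concave on $[0,1]^N$ and satisfies
\[ |\phi(u)-\phi(u')|\leq\|u-u'\|_\infty . \]
Examples are $\min_i u_i$ and $\frac1N\sum_i\log(1+u_i)$. A \emph{game} consists of these sets and functions. The manager knows the game but not $\pi$.

\subsection{Policies and deviations}

A \emph{policy} $\sigma$ assigns a distribution $\sigma(\omega)$ on $\mathcal A$ to each $\omega$. Define the \emph{gain matrix} $g_i(\alpha,\omega)$, with rows and columns indexed by $\mathcal A_i$, by
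\[ g_i(\alpha,\omega)_{c,\beta}=1\{\alpha_i=c\}\left[\hat u_i((\beta,\alpha_{\overline i}),\omega)-\hat u_i(\alpha,\omega)\right], \]
where $\alpha_{\overline i}$ lists the actions of the other players. For a distribution $\mu$ on $\mathcal A$, define $\hat u_i(\mu,\omega)$ and $g_i(\mu,\omega)$ by averaging.

A row-stochastic matrix $x$ describes a player who replaces suggestion $c$ by action $\beta$ with probability $x_{c,\beta}$. In the \emph{CE case}, let $\mathcal X_i$ be the set of all such matrices. In the \emph{CCE case} a deviator receives no suggestion, so let $\mathcal X_i$ contain only those with identical rows. Both sets are compact and convex. With the Euclidean norm and inner product on matrices, all $x,x'\in\mathcal X_i$ satisfy
\begin{equation}\label{eq:norms}
\|g_i\|^2\leq m,\qquad \|x\|^2\leq m,\qquad \|x-x'\|^2\leq 2m,\qquad |\ip{x}{g_i}|\leq1 .
\end{equation}
For $\omega\sim\pi$, define the utility and the best deviation gain of player $i$:
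\[ U_i(\sigma)=\E\,\hat u_i(\sigma(\omega),\omega),\qquad
R_i(\sigma)=\max_{x:\Omega_i\to\mathcal X_i}\E\ip{x(\omega_i)}{g_i(\sigma(\omega),\omega)} . \]
The function $U_i$ is linear and $R_i$ is convex. By \cite[Lemmas 3--5]{neely}, $\sigma$ is an equilibrium of the relevant kind if and only if $R_i(\sigma)\leq0$ for all $i$, and the equilibria form a nonempty compact set. Let $\sigma^*$ maximize $\phi(U(\sigma))$ over this set, and let $\phi^*$ be the maximum.

\subsection{The simulator}

A query $(i,v)$ returns an independent sample from $\pi$ conditioned on $\omega_i=v$. If $v$ has probability zero, the answer is arbitrary, and the manager must work under every such convention. On slot $t$ the manager observes $\omega(t)$, makes at most $Q$ adaptive queries, and sends suggestions $M(t)\in\mathcal A$. It may randomize and may remember everything. As in \cite{neely}, its suggestions do not react to the actions that are actually played. The model of \cite{neely} is the case $Q=0$.

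\subsection{Optimization objective}

Let $\overline u_i=\frac1T\sum_{t<T}\E\,\hat u_i(M(t),\omega(t))$. The manager is \emph{$\epsilon$-optimal at horizon $T$} if
\begin{align}
\phi(\overline u_1,\ldots,\overline u_N)&\geq\phi^*-\epsilon, \label{eq:obj}\\
\frac1T\sum_{t<T}\E\,\hat u_i\big((\beta(t),M_{\overline i}(t)),\omega(t)\big)&\leq\overline u_i+\epsilon \label{eq:dev}
\end{align}
for every player $i$ and every deviation $\beta(t)$. The action $\beta(t)$ may depend on $\pi$, on $\omega_i(t)$, and on everything before slot $t$, including the manager's earlier coins and query answers. In the CE case it may also depend on $M_i(t)$. A \emph{pure strategy} is a deviation in which $\beta(t)$ is one fixed function of $\omega_i(t)$.

The guarantee in \cite{neely} covers pure strategies, and that paper asks whether a player who knows the algorithm can do better. She can. In matching pennies with no events, the two utilities sum to 1, while a deviator wins every slot against any deterministic manager.

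\section{Local optimization}\label{sec:local}

Fix weights $w\in\mathbb R^N$ and $\lambda\in[0,1]^N$ with $\sum_i\lambda_i\leq1$. This section approximately maximizes
\[ \Psi(\sigma)=\sum_{i=1}^N w_iU_i(\sigma)-\sum_{i=1}^N\lambda_iR_i(\sigma) . \]
The algorithm is first described as if it ran at all events at once. It is then evaluated at a single event.

\subsection{The primal-dual algorithm}

For an integer $k\geq1$, let $2^{\nu(k)}$ be the largest power of two that divides $k$. Define
\[ k^-=k-2^{\nu(k)},\qquad B_k=64^{\nu(k)} . \]
Only vectors $\omega$ and observations $v$ of positive probability are considered. The algorithm keeps a deviation $x_i^k(v)\in\mathcal X_i$, a gain matrix $a_i^k(\omega)$, and an estimate $\hat G_i^k(v)$ of the mean of $a_i^k(\omega)$ given $\omega_i=v$. Start with a fixed $x_i^0(v)\in\mathcal X_i$ and with $a_i^0=\hat G_i^0=\hat G_i^{-1}=0$. Round $k\in\{1,\ldots,K\}$ has three steps.

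\begin{itemize}
\item \emph{Deviations:} For each $(i,v)$, let $x_i^k(v)$ be the Euclidean projection onto $\mathcal X_i$ of
\[ x_i^{k-1}(v)+\tfrac14\big(2\hat G_i^{k-1}(v)-\hat G_i^{k-2}(v)\big). \]

\item \emph{Suggestions:} For each $\omega$, define
\[ c^k(\mu,\omega)=\sum_i w_i\hat u_i(\mu,\omega)-\sum_i\lambda_i\ip{x_i^k(\omega_i)}{g_i(\mu,\omega)} . \]
With ties broken by a fixed rule, let $\sigma^k(\omega)$ be a distribution $\mu$ on $\mathcal A$ that maximizes
\begin{equation}\label{eq:prox}
c^k(\mu,\omega)-5\sum_i\lambda_i\|g_i(\mu,\omega)-a_i^{k-1}(\omega)\|^2 .
\end{equation}
Set $a_i^k(\omega)=g_i(\sigma^k(\omega),\omega)$.

\item \emph{Estimates:} For each $(i,v)$, make the query $(i,v)$ a total of $B_k$ times. Summing over the answers $\omega'$, set
\[ \hat G_i^k(v)=\hat G_i^{k^-}(v)+\frac1{B_k}\sum_{\omega'}\big[a_i^k(\omega')-a_i^{k^-}(\omega')\big]. \]
\end{itemize}

Define $\sigma_{w,\lambda}=\frac1K\sum_{k=1}^K\E[\sigma^k]$, where the expectation is over the answers. This is a non-random policy.

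\subsection{Evaluation at a single event}

Each round multiplies the cost of local evaluation by about $NB_k$. Half of the rounds use one sample, and large batches are rare.

\begin{lem}\label{lem:cost}
Given $\omega$, an action vector with distribution $\sigma_{w,\lambda}(\omega)$ can be generated with at most $(128N)^K$ queries.
\end{lem}

\begin{proof}
Choose $k$ uniformly, compute $\sigma^k(\omega)$, and sample from it. Draw the batch for a triple $(i,v,k)$ only when it is first needed, and store it until the call ends. This does not change the distribution of the output.

Let $C_k$ be the worst-case number of queries needed for the list $\hat G_i^1(v),\ldots,\hat G_i^k(v)$ of one pair $(i,v)$, so that $C_0=0$. For any $\omega'$, the lists of length $k-1$ for the $N$ pairs $(j,\omega_j')$ determine $\sigma^l(\omega')$ and $a^l(\omega')$ for all $l\leq k$. Hence $C_k\leq C_{k-1}+B_k(1+NC_{k-1})$, which gives
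\[ 1+NC_k\leq(1+NB_k)(1+NC_{k-1})\leq 2NB_k(1+NC_{k-1}). \]
Since $\sum_{k\leq K}\nu(k)=\sum_{j\geq1}\lfloor K/2^j\rfloor\leq K$, the call makes at most $NC_K\leq(2N)^K64^K$ queries.
\end{proof}

\subsection{The estimation error}

Let $\omega\sim\pi$ be independent of the answers. For quantities $Y_i$ indexed by the players, write $\Eb\,Y=\sum_i\lambda_i\E\,Y_i$. In this notation, functions of $v$ are evaluated at $v=\omega_i$. Define the total movements
\[ S=\sum_{k=1}^K\Eb\|a^k-a^{k-1}\|^2,\qquad W=\sum_{k=1}^K\Eb\|x^k-x^{k-1}\|^2 . \]
Let $G_i^k(v)$ be the mean of $a_i^k(\omega)$ given $\omega_i=v$ and given all answers. The estimation error is $\eta^k=\hat G^k-G^k$. The next lemma bounds its effect by the movements, and the analysis after it cancels them.

\begin{lem}\label{lem:error}
The following hold.

(a) $\sum_{k=1}^K\Eb\|\hat G^k-\hat G^{k-1}\|^2\leq14S$.

(b) For any non-random maps $x_i:\Omega_i\to\mathcal X_i$, one has $\sum_{k=1}^K\Eb\ip{\eta^k}{x^k-x}\leq S+W$.
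\end{lem}

\begin{proof}
Let $\xi^l=\eta^l-\eta^{l^-}$ be the sampling error of round $l$. The answers from rounds before $l$ determine $x^l$, $a^l$ and $a^{l^-}$. Given those answers, $\xi_i^l(v)$ is a centered average of $B_l$ independent terms. Averaging its variance over $v$ gives, for $\nu(l)=j$,
\[ \Eb\|\xi^l\|^2\leq 64^{-j}\,\Eb\|a^l-a^{l^-}\|^2\leq32^{-j}\sum_{l^-<k\leq l}\Eb\|a^k-a^{k-1}\|^2 . \]
For fixed $j$, the intervals $(l^-,l]$ are disjoint. Thus
\begin{equation}\label{eq:Vj}
V_j:=\sum_{l\leq K:\ \nu(l)=j}\Eb\|\xi^l\|^2\leq32^{-j}S .
\end{equation}
Define $I_l=\{k\leq K: l\leq k<l+2^{\nu(l)}\}$. The map $k\mapsto k^-$ clears the lowest nonzero binary digit. Repeating it from $k$ reaches $l$ exactly when $k\in I_l$. Therefore
\[ \eta^k=\sum_{l:\ k\in I_l}\xi^l . \]
For fixed $j$, the sets $I_l$ with $\nu(l)=j$ are disjoint and have size at most $2^j$. Grouping by $j$ and using the triangle inequality gives
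\[ \Big(\sum_k\Eb\|\eta^k\|^2\Big)^{1/2}\leq\sum_{j\geq0}(2^jV_j)^{1/2}\leq\tfrac43\sqrt S . \]
Jensen's inequality gives $\sum_k\Eb\|G^k-G^{k-1}\|^2\leq S$. Since $\hat G^k=G^k+\eta^k$, the sum in (a) is at most $(1+\frac83)^2S\leq14S$.

For (b), conditioning on the rounds before $l$ shows that $\Eb\ip{\xi^l}{x^l-x}=0$. Hence
\[ \sum_k\Eb\ip{\eta^k}{x^k-x}=\sum_l\Eb\Big\langle\xi^l,\sum_{k\in I_l}(x^k-x^l)\Big\rangle . \]
If $\nu(l)=j$, the inner sum has norm at most $2^j\sum_{k\in I_l}\|x^k-x^{k-1}\|$. Its squared norm is thus at most $8^j\sum_{k\in I_l}\|x^k-x^{k-1}\|^2$. By Cauchy--Schwarz and \eqref{eq:Vj}, the right-hand side is at most
\[ \sum_{j\geq0}(V_j\,8^jW)^{1/2}\leq2\sqrt{SW}\leq S+W .\qedhere \]
\end{proof}

\subsection{Performance analysis}

\begin{lem}\label{lem:inner}
Every policy $\sigma$ satisfies $\Psi(\sigma_{w,\lambda})\geq\Psi(\sigma)-9m/K$.
\end{lem}

\begin{proof}
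For each $i$, let $x_i$ attain the maximum in $R_i(\sigma_{w,\lambda})$. These maps are non-random. Put $\Delta^k=\hat G^k-\hat G^{k-1}$, so that $\Delta^0=0$. For each $(i,v)$, the optimality condition of the projection gives
\[ \ip{\hat G^{k-1}+\Delta^{k-1}}{x-x^k}\leq2\big(\|x-x^{k-1}\|^2-\|x-x^k\|^2-\|x^k-x^{k-1}\|^2\big). \]
Summation by parts and the inequality $\ip{y}{y'}\leq\frac14\|y\|^2+\|y'\|^2$ give
\begin{align*}
\sum_k\ip{\Delta^k-\Delta^{k-1}}{x-x^k}
&=\ip{\Delta^K}{x-x^K}+\sum_k\ip{\Delta^{k-1}}{x^k-x^{k-1}}\\
&\leq\tfrac14\sum_k\|\Delta^k\|^2+\|x-x^K\|^2+\sum_k\|x^k-x^{k-1}\|^2 .
\end{align*}
Sum the first inequality over $k$, add the second, and apply $\Eb$. By \eqref{eq:norms} and Lemma \ref{lem:error}(a),
\[ \sum_k\Eb\ip{\hat G^k}{x-x^k}\leq4m+\tfrac72S-W . \]
Adding Lemma \ref{lem:error}(b) replaces $\hat G^k$ by $G^k$. Since $x_i-x_i^k$ depends on $\omega$ only through $\omega_i$, one can then replace $G^k$ by $a^k$. Thus
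\begin{equation}\label{eq:dual}
\sum_k\Eb\ip{a^k}{x-x^k}\leq4m+\tfrac92S .
\end{equation}

Next, $\sigma^k(\omega)$ maximizes the concave quadratic \eqref{eq:prox} over a convex set. Suppressing $\omega$, every $\mu$ therefore satisfies
\[ c^k(\mu)-c^k(\sigma^k)\leq5\sum_i\lambda_i\big(\|g_i(\mu)-a_i^{k-1}\|^2-\|g_i(\mu)-a_i^k\|^2-\|a_i^k-a_i^{k-1}\|^2\big). \]
Taking $\mu=\sigma(\omega)$, summing over $k$, and taking expectations gives
\begin{equation}\label{eq:primal}
\sum_k\E\,c^k(\sigma(\omega),\omega)\leq\sum_k\E\,c^k(\sigma^k(\omega),\omega)+5m-5S .
\end{equation}
For every realization of the answers, $x_i^k$ is a map from $\Omega_i$ to $\mathcal X_i$. So the left side of \eqref{eq:primal} is at least $K\Psi(\sigma)$. By the choice of $x$,
\[ \sum_k\E\,c^k(\sigma^k(\omega),\omega)=K\Psi(\sigma_{w,\lambda})+\sum_k\Eb\ip{a^k}{x-x^k}. \]
Substituting this and \eqref{eq:dual} into \eqref{eq:primal} yields $K\Psi(\sigma)\leq K\Psi(\sigma_{w,\lambda})+9m-S/2$.
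\end{proof}

\section{The online manager}

It remains to learn the weights. This is done with virtual queues, none of which is indexed by an event. Following a suggestion in \cite{neely}, the queues run in the background, and the suggestions are drawn from an average of the policies they generate.

\subsection{The learning algorithm}

Fix $\delta\in(0,\frac12]$ and define
\[ K=\lceil9m/\delta\rceil,\qquad L=\lceil m^2/\delta^2\rceil,\qquad J=\lceil2\delta^{-2}\log(7N/\delta^2)\rceil . \]
The \emph{targets} are the numbers $\min\phi,\ \min\phi+\delta,\ \min\phi+2\delta,\ldots$ that do not exceed $\max\phi$. The range of $\phi$ has length at most 1, so there are at most $2/\delta$ targets. Each target $\theta$ has its own vector of queues $Z(t)\in\mathbb R^{3N}$, initially zero. For each target, do the following on $J$ consecutive slots. All samples from policies use independent calls to Lemma \ref{lem:cost}.

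\begin{itemize}
\item \emph{Weights:} Let $p(t)$ be the probability vector with $p_c(t)$ proportional to $\exp(\delta Z_c(t))$. Split it into three parts $(p^+,p^-,\lambda)$ of length $N$. Put $w=p^+-p^-$ and $\sigma_t=\sigma_{w,\lambda}$.

\item \emph{Auxiliary variables:} Choose $\gamma(t)\in[0,1]^N$ to minimize $\ip{w}{\gamma}$ subject to $\phi(\gamma)\geq\theta$.

\item \emph{Utilities:} Sample $\alpha$ from $\sigma_t(\omega(t))$ and put $\tilde u_i(t)=\hat u_i(\alpha,\omega(t))$.

\item \emph{Gains:} For each $i$, make the query $(i,\omega_i(t))$ a total of $L$ times. For each answer $\omega'$, sample $\alpha'$ from $\sigma_t(\omega')$. Let $\overline g_i$ be the average of the matrices $g_i(\alpha',\omega')$, and put $r_i(t)=\max_{x\in\mathcal X_i}\ip{x}{\overline g_i}$.

\item \emph{Queues:} Set $Z(t+1)=Z(t)+H(t)$, where
\[ H(t)=\big(\gamma(t)-\tilde u(t),\ \tilde u(t)-\gamma(t),\ r(t)\big)\in[-1,1]^{3N}. \]
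\end{itemize}

At the end, select the largest target whose queues are all at most $4\delta J$, or any target if there is none. The output $\overline\sigma$ is the average of its $J$ policies $\sigma_t$. It is stored as a list of weights and is sampled with one call to Lemma \ref{lem:cost}.

\subsection{Performance analysis}

\begin{lem}\label{lem:outer}
With probability at least $1-\delta$, one has $\phi(U(\overline\sigma))\geq\phi^*-6\delta$ and $R_i(\overline\sigma)\leq5\delta$ for all $i$.
\end{lem}

\begin{proof}
Let $\E_t$ denote expectation given everything before slot $t$. Then $\E_t\tilde u(t)=U(\sigma_t)$. Given also $\omega_i(t)$, the mean squared distance of $\overline g_i$ from its mean is at most $m/L$. Jensen's inequality and \eqref{eq:norms} give
\[ R_i(\sigma_t)\leq\E_t r_i(t)\leq R_i(\sigma_t)+m/\sqrt L\leq R_i(\sigma_t)+\delta . \]
Let $\theta_0$ be the largest target that is at most $\phi^*$. For this target, $U(\sigma^*)$ is a feasible choice of $\gamma(t)$. Also $\ip{w}{U(\sigma^*)}\leq\Psi(\sigma^*)$, because $\sigma^*$ is an equilibrium. By Lemma \ref{lem:inner},
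\[ \E_t\ip{p(t)}{H(t)}\leq\Psi(\sigma^*)-\Psi(\sigma_t)+\delta\leq2\delta . \]
By the Azuma--Hoeffding inequality, each of the following statements fails with probability at most $\exp(-\delta^2J/2)$:
\begin{align}
\sum_t\ip{p(t)}{H(t)}&\leq3\delta J &&\text{for the target $\theta_0$},\label{eq:az1}\\
\sum_t\E_tH_c(t)&\leq Z_c(J)+\delta J &&\text{for a given target and coordinate $c$}.\label{eq:az2}
\end{align}
There are at most $7N/\delta$ statements, so all hold with probability at least $1-\delta$. Assume they do.

By Hoeffding's lemma, the Lyapunov function $\log\sum_c\exp(\delta Z_c(t))$ increases on slot $t$ by at most $\delta\ip{p(t)}{H(t)}+\delta^2/2$. It starts at $\log(3N)\leq\delta^2J/2$. With \eqref{eq:az1}, this gives $\max_cZ_c(J)\leq4\delta J$ for the target $\theta_0$. Hence the selected target $\theta$ satisfies $\theta\geq\theta_0\geq\phi^*-\delta$.

For the selected target, let $\overline\gamma$ be the average of $\gamma(t)$. Inequality \eqref{eq:az2} and convexity of $R_i$ give $\|\overline\gamma-U(\overline\sigma)\|_\infty\leq5\delta$ and $R_i(\overline\sigma)\leq5\delta$. Concavity gives $\phi(\overline\gamma)\geq\theta$, and the Lipschitz property completes the proof.
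\end{proof}

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property, in both the CCE and CE cases. For every game and every $\epsilon\in(0,\frac12]$, there is a manager that makes at most $N^{Cm/\epsilon}$ queries per slot and, for every $\pi$, is $\epsilon$-optimal at all horizons
\[ T\geq C\epsilon^{-2}\log(N/\epsilon). \]
\end{thm}

\begin{proof}
Let $\delta_s=2^{-s}$, and let $s^*$ be the first index with $\delta_{s^*}\leq\epsilon/14$. Run the learning algorithm with $\delta_1,\ldots,\delta_{s^*}$ in succession, and let $J_s$ be the length of run $s$. On every slot, draw $M(t)$ with fresh coins and queries from the output $\overline\sigma$ of the last completed run. Use arbitrary suggestions during the first run.

Consider a slot that uses the output of run $s$. Given the entire past, $\omega(t)$ has distribution $\pi$ and $M(t)$ has conditional distribution $\overline\sigma(\omega(t))$. By Lemma \ref{lem:outer}, any deviation has expected gain at most $\E R_i(\overline\sigma)\leq6\delta_s$ on this slot. The vector of expected utilities on this slot has fairness at least $\E\,\phi(U(\overline\sigma))\geq\phi^*-7\delta_s$. By concavity of $\phi$, the errors in \eqref{eq:obj} and \eqref{eq:dev} are both at most
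\[ 7\delta_{s^*}+\frac1T\Big(J_1+\sum_{s<s^*}7\delta_sJ_{s+1}\Big)\leq\frac\epsilon2+O\Big(\frac{\log(N/\epsilon)}{\epsilon T}\Big). \]
This proves the bound on $T$. A slot makes at most $1+(2/\delta)(1+NL)$ calls to Lemma \ref{lem:cost} and at most as many other queries, where $\delta\geq\epsilon/28$. Since $128N\leq N^8$, the total is $N^{O(m/\epsilon)}$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

Between slots, the manager stores only queues and weights. Within a call, each event vector it encounters requires at most $K$ quadratic programs of the form \eqref{eq:prox}. Like the max-weight step in \cite{neely}, these range over the joint action set and can be expensive when $N$ is large. Their number and size do not depend on the event sets.

\section{A converse}

The construction has $D$ levels of hidden bits. The manager is rewarded for guessing at level 1, where guessing is easy. The equilibrium constraints force it to guess equally well at every level. However, each further level multiplies the cost of guessing by a power of $N$.

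\subsection{Signed matchings}

Let $q\geq8$ be a power of two and let $n=q^2$. Let $\mathcal F$ be the set of binary vectors of length $\log_2q$. A \emph{position} is a pair $j=(a,c)\in\mathcal F\times\mathcal F$, and it belongs to \emph{block} $a$. Take a lower and an upper copy of the $n$ positions.

A \emph{signed matching} $z$ consists of a permutation $P$ of $\mathcal F$ and signs $h(a)\in\{\pm1\}$. It has $q$ \emph{links}. Link $a$ joins lower block $a$ to upper block $P(a)$ and has sign $h(a)$. Define lower and upper words $z^-,z^+\in\{\pm1\}^n$ by
\[ z^-_{(a,c)}=h(a)(-1)^{P(a)\cdot c},\qquad z^+_{(P(a),c)}=h(a)(-1)^{a\cdot c}. \]
Thus each block encodes the name of its partner and the sign of their link. Either word determines $z$. Any two signed matchings $y$ and $z$ satisfy
\begin{equation}\label{eq:iso}
\ip{y^-}{z^-}=\ip{y^+}{z^+}=:n\,\chi(y,z).
\end{equation}
Indeed, a block contributes zero if its partners under $y$ and $z$ differ. Otherwise it contributes $q$ times the product of the two signs. So both inner products are the same sum over common links.

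\subsection{The event distribution}

Fix integers $D\geq2$ and $d\geq1$. For each level $\ell\in\{1,\ldots,D\}$ and position $j$ there are $d$ \emph{nodes}. Each node $v$ has a hidden bit $b(v)\in\{\pm1\}$. Level 0 has only a dummy symbol $\bot$ with $b(\bot)=1$, which does not count as a node. Given $b$, an \emph{event} is generated from the following independent uniform choices:
\begin{itemize}
\item a level $\ell\in\{1,\ldots,D\}$;
\item for each position $j$, an upper node $v_j^+$ of level $\ell$ and a lower node $v_j^-$ of level $\ell-1$, both of position $j$ (with $v_j^-=\bot$ if $\ell=1$);
\item a signed matching $z$.
\end{itemize}
The event records the level, the nodes, and the \emph{masked entries} $s_j^\pm=z_j^\pm\,b(v_j^\pm)$. Someone who knows $b$ can recover $z$ from the event.

\subsection{The top level is hard to guess}

\begin{lem}\label{lem:hard}
Let $b$ be uniformly random. Suppose an algorithm sees one new event on each slot and then makes at most $Q$ queries. A query returns an independent event that is conditioned on containing a chosen node, conditioned on having level 1, or not conditioned. Fix a slot $t<T$ and a position $j$, and condition on the event of slot $t$ having level $D$. Let $z$ be its signed matching. Then any output $Y\in[-1,1]$ of the algorithm on that slot satisfies
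\begin{equation}\label{eq:hard}
\E[Yz_j^+]\leq Q\Big(\frac6q\Big)^{D-1}+\frac{2nT(Q+1)^2}{d}.
\end{equation}
\end{lem}

\begin{proof}
Fix the coins of the algorithm. Call the node $v_j^+$ of the current event the \emph{root}. Guessing $z_j^+$ is the same as guessing the bit of the root.

\emph{Step 1: The tree.} A \emph{coincidence} occurs if a node drawn on slot $t$, other than a node prescribed by a query, already belongs to an earlier event. There are at most $2n(Q+1)$ such draws and at most $T(Q+1)$ earlier events. Each event has at most one node of a given level and position. So the probability of a coincidence is at most the second term of \eqref{eq:hard}. Stop the process at the first coincidence.

Until then, the events connected to the root through shared nodes form a tree. Each of them has an \emph{entry}, which is the root for the current event and the queried node for the others. Its remaining nodes are its \emph{children}.

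A \emph{configuration} consists of $b$ and the signed matchings of all events seen so far. Given the query, the level and nodes of a new event are independent of the configuration, its matching is uniform, and its masked entries are then determined. Hence, given the observations, the configuration is uniform among those consistent with them. This remains true if parts of the configuration are disclosed by a rule that uses only observed and previously disclosed data. The tree shares no node with other events, so its configurations can be counted separately.

\emph{Step 2: Disclosures.} For the analysis, start a \emph{cascade} at the entry of each level 1 event as soon as that event joins the tree. A cascade at a node $v$ acts as follows.
\begin{itemize}
\item If $v$ is already marked \emph{solved}, stop. Otherwise mark it solved and disclose $b(v)$. If $v$ is the root, stop.
\item Let $e$ be the event of which $v$ is a child. Disclose the link of $e$ at the block of $v$, including its sign. If the entry of $e$ lies in one of the two blocks of this link, move to that entry. Otherwise stop.
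\end{itemize}

Suppose $v$ is unsolved and no cascade is in progress below it. \emph{Then the subtree below $v$ has equally many consistent configurations with $b(v)=1$ and with $b(v)=-1$.} To see this, flip $b(v)$. In every event with entry $v$, flip the sign of the link that contains $v$ and the bits of all children on that link. Continue downward from those children in the same way.

Consider any event whose entry is unsolved. It does not have level 1, and the link containing its entry is undisclosed. It follows that the children on that link are unsolved. By induction, the procedure changes no disclosed data and never needs to flip $b(\bot)$. It also preserves all masked entries in the subtree. It does not change any permutation, so it is its own inverse. This proves the statement.

In particular, if there is no coincidence and the root ends unsolved, then its bit is uniform given all observations and disclosures. It remains to bound the probability that the root is solved.

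\emph{Step 3: Moving up one level.} Say that a cascade makes an \emph{attempt} at an event $e$ if it has just solved a lower child $v$ of $e$, and the entry of $e$ is an unsolved upper node. Suppose $q'>q/2$ links of $e$ are undisclosed at that moment. \emph{Then the cascade moves to the entry with conditional probability at most $4/q$.}

The link of the entry is undisclosed, so the probability is zero if the link of $v$ is already disclosed. Otherwise, count the consistent configurations for each permutation $P$ of $e$ that extends the disclosed links. Removing $e$ splits the tree into the subtrees below its children and a part containing its entry. Let $c_+$ and $c_-$ count the consistent configurations of the last part with entry bit $+1$ and $-1$.

The bits of $v$ and of the children on disclosed links are known, so their subtrees contribute fixed factors. All other children are unsolved. By Step 2, their subtrees contribute factors that do not depend on their bits. Given $P$, the bit $b(v)$ fixes the sign of the link of $v$, and the other $q'-1$ undisclosed signs are free. Up to a common factor, the count for $P$ is therefore
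\[ \begin{cases}
2^{q'-2}(c_++c_-)&\text{if $v$ and the entry lie on different links},\\
2^{q'-1}c_+\ \text{ or }\ 2^{q'-1}c_-&\text{if they lie on the same link}.
\end{cases} \]
The second count is at most twice the first, and it applies to a fraction $1/q'$ of the permutations. So the probability is at most $2/(q'+1)\leq4/q$.

\emph{Step 4: Counting cascades.} Let $n_\ell$ be the number of cascades that solve some node of level $\ell$. Then $n_1\leq Q$. A cascade starts at level 1 and changes level by at most one per move. For $\ell\geq2$, it therefore solves a node of level $\ell$ exactly when its first attempt at a level $\ell$ event succeeds. At most $n_{\ell-1}$ cascades make such an attempt. By Step 3, the expected number of successful first attempts with $q'>q/2$ is at most $(4/q)\E\,n_{\ell-1}$.

Now consider a success at a level $\ell$ event $e$ with $q'\leq q/2$. At least $q/2$ earlier cascades disclosed links of $e$. They all stopped at $e$, since its entry remained unsolved. Each of them solved a node of level $\ell-1$ or $\ell$, and so is counted in $n_{\ell-1}$. A cascade stops only once, and the entry of $e$ is solved only once. Hence there are at most $(2/q)n_{\ell-1}$ successes of this kind.

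It follows that $\E\,n_\ell\leq(6/q)\E\,n_{\ell-1}$. The root has level $D$, so it is solved with probability at most $\E\,n_D\leq Q(6/q)^{D-1}$.
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{thm:lower}
Fix integers $N\geq193$, $D\geq2$, $d\geq1$, and let $\epsilon<1/(36D)$. There is a game with $N$ players, two actions per player, a linear fairness function, $|\Omega_i|\leq dD$ for $i\geq1$, and $\Omega_0$ independent of $d$, for which the following holds in both the CCE and CE cases. If a manager makes at most $Q$ queries per slot and is $\epsilon$-optimal at horizon $T$ for every $\pi$, then
\[ Q\geq\tfrac14N^{(D-1)/24}\qquad\text{or}\qquad T\geq\frac{d}{3N(Q+1)^2}. \]
This is true even if \eqref{eq:dev} is required only for pure strategies.
\end{thm}

\begin{proof}
Let $q$ be the largest power of two with $3q^2+1\leq N$. Then $q\geq8$ and $N\leq12q^2\leq(q/6)^{24}$. All actions are $\pm1$. There are $2n$ \emph{bettors}, $n$ \emph{scribes}, and one \emph{house}. Any remaining players have payoff zero. Only bettors have private observations, and $\omega_0$ consists of the level and the masked entries.

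The scribes have payoff zero. There are $q!\,2^q\leq2^n$ signed matchings, so fix a map from the scribes' action vectors onto them. Their actions thereby name a signed matching $y$.

A bettor $k$ is labeled by a position and a parity. She observes the node $v_k$ (or $\bot$) of the event at her position whose level has her parity. Put $o_k=1$ if it is an upper node and $o_k=-1$ otherwise. Write $s_k,y_k,z_k$ for the corresponding entries of $s,y,z$. Put $\iota_k=1$ if $v_k$ has level in $\{1,\ldots,D-1\}$, and $\iota_k=0$ otherwise. The payoffs of bettor $k$ and of the house are
\[ f_k=\alpha_k\,\iota_k\,o_k\,s_k\,y_k,\qquad f=\frac{1\{\ell=1\}\ip{y^-}{s^-}}{n}-\frac1n\sum_kf_k . \]
Payoffs lie in $[-3,3]$. Each utility is $(\text{payoff}+3)/6$, and $\phi$ is the utility of the house. The game does not depend on $b$. Only the distribution $\pi_b$ does.

Consider the policy for $\pi_b$ that suggests $y=z$ to the scribes and $+1$ to everyone else. Then $s_ky_k=b(v_k)$. Given an observation with $\iota_k=1$, the value $o_k$ is equally likely to be $1$ or $-1$. So both actions of a bettor earn zero on average, and her suggestion tells her nothing. No other player can affect her own payoff. The policy is thus a CE, and hence a CCE. Since $s^-=z^-$ at level 1, it gives the house an expected payoff of $1/D$.

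Now take any suggestions, and let bettor $k$ deviate to the pure strategy $\alpha_k=b(v_k)$. She earns $f_k'=\iota_ko_ky_kz_k$. By \eqref{eq:iso},
\[ \frac1n\sum_kf_k'=\big(1\{\ell\leq D-1\}-1\{\ell\geq2\}\big)\chi(y,z)=\big(1\{\ell=1\}-1\{\ell=D\}\big)\chi(y,z). \]
Therefore, on every slot,
\begin{equation}\label{eq:house}
f=1\{\ell=D\}\chi(y,z)+\frac1n\sum_k(f_k'-f_k).
\end{equation}

Suppose both conclusions of the theorem fail. Since $8n\leq3N$, both terms in \eqref{eq:hard} are then at most $\frac14$. Every simulator query is of a kind covered by Lemma \ref{lem:hard}. Average \eqref{eq:house} over slots and over a uniform $b$. The left side is at least $1/D-6\epsilon$ by \eqref{eq:obj}. Lemma \ref{lem:hard}, applied with $Y=y_j^+$ for each $j$, bounds the first term on the right by $1/(2D)$. By \eqref{eq:dev}, the second term is at most $12\epsilon$. This gives $\epsilon\geq1/(36D)$, a contradiction.
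\end{proof}

\subsection{Complexity comparison}

Fix $N$ and $\epsilon$, and fix any $Q$ below the threshold in Theorem \ref{thm:lower}, such as $Q=0$. The convergence time must then grow linearly in $\max_i|\Omega_i|$. In this sense the linear dependence in \cite{neely} cannot be improved.

To describe the other regime, let $Q^*(N,m,\epsilon)$ be the least $Q$ for which there is a horizon $T=T(N,m,\epsilon)$ with the following property. Every game with $N$ players and at most $m$ actions each has a manager with $Q$ queries per slot that is $\epsilon$-optimal at horizon $T$ for every $\pi$.

\begin{cor}\label{cor:tight}
There are absolute constants $c,C,\epsilon_0>0$ such that, in both the CCE and CE cases,
\[ N^{c/\epsilon}\leq Q^*(N,m,\epsilon)\leq N^{Cm/\epsilon} \]
for all $N\geq193$, $m\geq2$ and $0<\epsilon\leq\epsilon_0$.
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound, take $D=\lceil1/(36\epsilon)\rceil-1$ in Theorem \ref{thm:lower} and let $d\to\infty$.
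\end{proof}

\section{The special cases of one and two informed players}

\begin{thm}\label{thm:special}
(a) If $|\Omega_i|=1$ for all $i\geq2$, the manager of Theorem \ref{thm:upper} makes only $\mathrm{poly}(N,m,1/\epsilon)$ queries per slot.

(b) Let $m_0=2^8\cdot8!+2$. Fix integers $D\geq2$, $d\geq1$, and let $\epsilon<1/(144D)$. There is a two-player game with at most $m_0$ actions per player and a linear fairness function for which the following holds in the CCE case. If a manager makes at most $Q$ queries per slot and is $\epsilon$-optimal at horizon $T$ for every $\pi$, then
\[ Q\geq\tfrac14(4/3)^{D-1}\qquad\text{or}\qquad T\geq\frac{d}{512(Q+1)^2}. \]
This remains true if players with constant utility and no observations are added.
\end{thm}

\begin{proof}
For (a), consider one call to Lemma \ref{lem:cost}. Batches are stored, so each pair $(i,v)$ is queried at most $\sum_kB_k\leq K^7$ times. There are $N-1$ pairs with $i\geq2$. An answer to $(1,v)$ has $\omega_1=v$, so it introduces no new observation of player 1. Thus every pair $(1,v)$ that is used comes from the input or from an answer for one of the other $N-1$ pairs. At most $2NK^7$ pairs are used, and the call makes at most $2NK^{14}$ queries. The number of calls per slot is polynomial. Part (b) is proved in Appendix A.
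\end{proof}

By part (b), in the CCE case with $m\geq m_0$, Corollary \ref{cor:tight} extends to every $N\geq2$ after its constants are adjusted.

\section{Conclusions}

This paper determined what it costs to manage a repeated stochastic game without any dependence on the sizes of its event sets. For bounded utilities, a Lipschitz concave fairness function, and a fixed number of actions, $N^{O(1/\epsilon)}$ conditional samples per slot suffice. They give convergence time $O(\epsilon^{-2}\log(N/\epsilon))$ against history-dependent deviations. The exponent is optimal up to a constant factor when $N\geq193$, and for CCE with enough actions when $N\geq2$. The constants were not optimized, and the best dependence of the exponent on the number of actions remains open.

\section*{Appendix A --- Proof of Theorem \ref{thm:special}(b)}

Take $q=8$ and $n=64$. Draw an event $e$ as before, and independently draw one of the $2n$ bettor labels $k$ uniformly. Use the notation $v_k,o_k,s_k,z_k,\iota_k$ from the proof of Theorem \ref{thm:lower}. Set $\omega_0=(e,k)$, $\omega_1=e$ and $\omega_2=(k,v_k)$. Define
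\[ \rho=s_k\,1\{v_k=\bot\},\qquad\tau=z_k\,1\{v_k\text{ has level }D\}. \]

Each player either \emph{reports} a sign or \emph{bets}. A bet of player 1 is a signed matching $\zeta$ and has coefficient $c_1=-o_k\zeta_k$. A bet of player 2 is a sign $\beta$ and has coefficient $c_2=\beta\iota_ko_ks_k$. The payoff of player $i$ is
\[ \begin{cases}
\rho y&\text{if both players report the same sign $y$},\\
(\rho+c_i)y&\text{if player $i$ bets and the other reports $y$},\\
-10&\text{otherwise}.
\end{cases} \]
Each utility is $(\text{payoff}+10)/12$, and $\phi(u)=(u_1+u_2)/2$. Let $F$ be the sum of the two payoffs.

Suppose both players are told to report $z_k$. A different report never helps. A bet of player 1 gains $\E[-o_k\zeta_kz_k\mid e]$, which is zero by \eqref{eq:iso}. A bet of player 2 gains $\beta\,b(v_k)\,\E[\iota_ko_k\mid k,v_k]=0$. So this policy is a CCE, and it has $\E F=2\Pr[v_k=\bot]=1/D$.

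Now take any suggestions. Consider the pure strategies in which player 1 bets the true matching $z$ and player 2 bets $b(v_k)$. Their coefficients satisfy
\[ c_1+c_2=-(1-\iota_k)o_kz_k=\rho-\tau . \]
Let $F'$ be the sum of the payoffs that the two players obtain from these unilateral deviations. There are four cases for the suggestions.
\begin{itemize}
\item Both report $y$. Then $F=2\rho y$ and $F'=(3\rho-\tau)y$, so $3F-2F'=2\tau y$.
\item The reports differ. Then $F=-20$ and $F'\geq-4$.
\item Exactly one player bets. Then $F\leq-8$ and $F'\geq-12$.
\item Both bet. Then $F=F'=-20$.
\end{itemize}
In the last three cases, $3F-2F'\leq0$. Let $Y=y$ in the first case and $Y=0$ otherwise. Then on every slot,
\begin{equation}\label{eq:two}
F\leq2\tau Y+2(F'-F).
\end{equation}

A query for player 2 asks for an event containing a given node, or for a level 1 event. A query for an added player returns an unconditioned event. A query $(1,e')$ only redraws the label $k$. Let the simulator answer it in this way even when $e'$ has probability zero, so that it reveals nothing about $b$. Hence Lemma \ref{lem:hard} applies.

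Suppose both conclusions of (b) fail, so that the right side of \eqref{eq:hard} is at most $\frac12$. The node $v_k$ has level $D$ with probability $1/(2D)$. For uniform $b$, it follows that $\E[\tau Y]\leq1/(4D)$. Average \eqref{eq:two} over slots and over $b$, and use \eqref{eq:obj} and \eqref{eq:dev}. The result is
\[ \frac1D-24\epsilon\leq\frac1{2D}+48\epsilon , \]
which contradicts $\epsilon<1/(144D)$. \hfill$\square$

\end{document}
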